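# Piecewise linear quasiconvex multicriteria location problems in the plane: Construction of nondominated solution sets in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study planar multicriteria location problems with any number of piecewise linear, strictly quasiconvex, inf-compact criteria and a convex polygonal feasible region. Let $N$ be the total number of edges of the subdivisions that define the criteria and of the feasible region. We give a deterministic algorithm that constructs the whole weakly efficient set exactly, with $O(N\log^6N)$ arithmetic operations and without general position assumptions. We also determine the largest possible size of this set up to an inverse Ackermann factor. It always has $O(N\alpha(N)^2\log N)$ edges, and it can have $\Omega(N\log N)$ edges already for the Point-Objective problem with different asymmetric polyhedral gauges.

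*Keywords:* Location; Multicriteria; Polyhedral gauges; Computational geometry

## 1. Introduction

When a facility is judged under several criteria or scenarios, the decision maker needs a map of the locations that cannot be improved in all of them at once. In the plane, this is the set of weakly efficient solutions of

$$v\text{-}\min_{y\in Y}\,(F_1(y),\dots,F_k(y)),\tag{1}$$

where $Y$ is the feasible region. The basic instance is the Point-Objective problem, in which $F_i(x)=\gamma_i(x-a_i)$ is the distance to a demand point $a_i$ under a gauge $\gamma_i$.

Fast algorithms are classical when all demand points use the same polyhedral norm [2–4], and a convex constraint can then be handled by projection [10]. For different polyhedral gauges, and for median and ordered median criteria, the solution set is a union of elementary convex sets [6–8]. These are the cells obtained by superimposing the linearity regions of all the criteria. General convex criteria in the plane reduce to subproblems with two or three criteria [9,11], and the algorithm of [8] uses a reduction of this kind. Puerto and Rodríguez-Chía [1] extended the reduction to constrained problems with strictly quasiconvex criteria. Their aim was to construct the solution set when each demand point has its own norm.

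These descriptions are much larger than the data. There are $\Theta(k^3)$ triples of criteria, and subdivisions with $N$ edges in total can generate $\Theta(N^2)$ elementary convex sets. Following only the boundary of the solution set does not help, because it can cross $\Theta(N^2)$ of them even when $k=2$ (Example 2.1). We know of no published subquadratic algorithm, even for the Point-Objective problem with arbitrary different polyhedral gauges.

In this paper we solve the piecewise linear case of the model of [1], with a polygonal feasible region, in near-linear time for any number of criteria (Theorem 4.1). The algorithm first finds the outward corners of the solution set, without tracing its boundary. Between two consecutive such corners the boundary encloses a convex region of dominated points, and this region is recovered by dominance queries. The running time rests on the bound $O(N\alpha(N)^2\log N)$ for the size of the output, where $\alpha$ is the inverse Ackermann function (Theorem 3.1). The logarithm in this bound cannot be removed (Theorem 3.2).

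Several ingredients are borrowed. The description of dominance by directions appears in [5], and the rays that leave dominated points underlie the enclosure theorems of [11,12]. From computational geometry we use segment trees [21], the single-face theorem [14–16], parametric search [18] and the idea of probing a convex polygon [19].

Section 2 presents the model. Section 3 studies the size of the nondominated set, and Section 4 its construction. Section 5 contains concluding remarks. The technical lemmas are proved in the Appendix.

## 2. The model

The criteria $F_1,\dots,F_k:\mathbb R^2\to\mathbb R$ are continuous and have compact lower level sets. They are *strictly quasiconvex*: if $F_i(z)<F_i(x)$, then $F_i<F_i(x)$ on the open segment between $z$ and $x$. Such functions are quasiconvex, and every convex function is strictly quasiconvex in this sense.

Each $F_i$ is given with a finite edge-to-edge subdivision of the plane into closed convex polygons, possibly unbounded, on which it is affine. We call these polygons *pieces* and their edges *walls*. Pieces and walls of different criteria are regarded as different objects. The region $Y$ is a closed convex polygonal set with nonempty interior, possibly the whole plane. We let $N$ be the number of walls plus the number of edges of $Y$.

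The nondominated, or weakly efficient, set is

$$\mathrm{WE}(Y)=\{y\in Y:\ \text{no } z\in Y \text{ has } F_i(z)<F_i(y) \text{ for all } i\}.$$

Its *size* is the least number of segments, possibly reduced to points, whose union is its boundary. We write $K=\mathrm{WE}(\mathbb R^2)$ and $U=\mathbb R^2\setminus K$.

Let $G(x)$ be the set of gradients of all the pieces that contain $x$, and put

$$J(x)=\{v:\ \langle g,v\rangle>0 \text{ for all } g\in G(x)\}.$$

This is an open convex cone, and its elements are the *free directions* at $x$. Superimposing the $k$ subdivisions gives relatively open *cells* of dimensions 0, 1 and 2. On a cell, or on a subset $C$ of a cell, $J$ has a constant value $J(C)$. Cells are used only in the proofs.

**Lemma 2.1.**

1. *$x\in U$ if and only if $J(x)\neq\emptyset$.*
2. *A direction $v$ that is free at $x$ is free near $x$ and at every point of $x+\mathbb R_+v$.*
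3. *Let $C\subset U$ be a convex subset of a cell, $z\in\operatorname{cl}C$ and $v\in J(C)$. Then $C+(J(C)\cup\{0\})$ is a convex subset of $U$ that contains $z+tv$ for all $t>0$.*
4. *$K$ is a nonempty compact connected union of cells, and $U$ is connected. A square $Q$ with $K\subset\operatorname{int}Q$ can be found in $O(N)$ time.*

We call the ray in part 2 a *free ray*. The next lemma reduces the constrained problem to the unconstrained one.

**Lemma 2.2.** *The set $\mathrm{WE}(Y)$ is compact and has connected complement, so it is determined by its boundary. Moreover,*

$$\partial\,\mathrm{WE}(Y)=(\partial K\cap Y)\cup(\mathrm{WE}(Y)\cap\partial Y).$$

*The set $\mathrm{WE}(Y)\cap\partial Y$ is a union of $O(N)$ segments and can be computed in $O(N\log N)$ time.*

**Example 2.1.** Let $h(x)$ be the distance from $x\in[0,n]$ to the even integers, extended linearly outside $[0,n]$. In the spirit of deformed products [22], consider the convex criteria

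$$F_1(x,y)=|y-h(x)|+\sum_{j=1}^{n-1}|x-j|+4n|x|,\qquad F_2(x,y)=4n|x-n|+\frac1{2n}\sum_{j=1}^n\Big|y-\frac jn\Big|.$$

Here $N=O(n)$. For $0<x<n$, the gradients have the forms $(a,\pm1)$ with $3n\le a\le5n$, and $(-4n,b)$ with $|b|\le1/2$. No direction is free on the graph of $h$. Off the graph, one of the directions $(-1/(6n),\pm1)$ is free. In this strip $K$ is therefore a zigzag with $n$ edges, and it crosses the horizontal walls of $F_2$ at $n(n-1)$ points.

Time is measured in arithmetic operations and comparisons on real numbers. A parameter $\varepsilon>0$ that is "sufficiently small" is handled symbolically, at constant cost per operation. We use two published results.

**(A)** A face of an arrangement of $n$ segments has $O(n\alpha(n))$ vertices and edges. The face containing a given point can be computed in $O(n\alpha(n)\log^2n)$ time [14–16]. Degenerate positions are covered by replacing each segment with an infinitesimally thin quadrilateral around it.

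**(B)** A planar subdivision with $n$ edges can be preprocessed in $O(n\log n)$ time so that a query point is located in $O(\log n)$ time. The query point is used only in sign tests of affine functions [17].

When studying $K$, we clip all pieces and walls to $Q$. The *outer face* of a family of walls and pieces is the unbounded component of the complement of their union. It is a face of the arrangement of their edges.

## 3. The size of the nondominated set

### 3.1. The upper bound

Mark on the unit circle the directions of $\pm g$ for every nonzero gradient $g$. The marks cut the circle into $O(N)$ closed *elementary arcs*. Build a balanced binary tree with these arcs as leaves, in circular order. The union of the leaves below a node is a *basic arc*.

Let $e$ be a wall, with gradients $g,g'$ on its two sides. If $0\in[g,g']$, we call $e$ *null*; a null wall lies in $K$. If $g$ and $g'$ are linearly independent, let $A(e)$ be the arc of directions in the cone that they generate, and decompose it into $O(\log N)$ basic arcs. For a basic arc $\Lambda$ define:

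- $W_\Lambda$, the set of walls whose decomposition uses $\Lambda$;
- $P_\Lambda$, the set of pieces with gradient $g\neq0$ such that the direction of $-g$ lies in $\Lambda$;
- $n_\Lambda$, the number of walls in $W_\Lambda$ plus the number of edges of the pieces in $P_\Lambda$.

Each wall and each piece belongs to $O(\log N)$ of these sets, so

$$\sum_\Lambda n_\Lambda=O(N\log N).\tag{2}$$

Put $m_\Lambda(v)=\min_{u\in\Lambda}\langle u,v\rangle$. The definitions give

$$\begin{aligned}v\text{ is free at a point of a wall of }W_\Lambda&\ \Longrightarrow\ m_\Lambda(v)>0,\\ v\text{ is free at a point of a piece of }P_\Lambda&\ \Longrightarrow\ m_\Lambda(v)<0.\end{aligned}\tag{3}$$

In particular,

$$e\cap\Psi\subset K\qquad\text{for all } e\in W_\Lambda,\ \Psi\in P_\Lambda.\tag{4}$$

We need two technical lemmas. The first says that the null walls and the sets in (4) cover $\partial K$. There may be quadratically many of the latter, and the second lemma merges them.

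**Lemma 3.1.** *Let $s\subset K$ be a 1-cell on the boundary of a 2-cell $C\subset U$. Either $s$ lies on a null wall, or there are a basic arc $\Lambda$, a wall $e\in W_\Lambda$, a piece $\Psi\in P_\Lambda$ and a direction $v\in J(C)$ such that $s\subset e\cap\Psi$ and $m_\Lambda(v)\le0$.*

In the second case we say that $s$ is *assigned* to $\Lambda$.

**Lemma 3.2.** *The 1-cells assigned to $\Lambda$ are covered by $O(n_\Lambda\alpha(n_\Lambda))$ segments contained in $K$.*

**Theorem 3.1.** *Under the assumptions of Section 2, $\mathrm{WE}(Y)$ has size $O(N\alpha(N)^2\log N)$.*

**Proof.** Assume that $K$ is not a point. Then $\partial K$ is the union of the closures of the 1-cells considered in Lemma 3.1. By the two lemmas and (2), it is covered by $O(N\alpha(N)\log N)$ segments contained in $K$.

The set $U$ is open and connected, misses these segments, and has its boundary in their union. It is therefore a face of their arrangement, and (A) bounds its number of edges by $O(N\alpha(N)^2\log N)$. Each edge meets $Y$ in at most one segment, so Lemma 2.2 completes the proof. □

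### 3.2. The lower bound

**Theorem 3.2.** *For every $n\ge3$ there is an unconstrained Point-Objective problem with $k=2^n+1$ demand points whose nondominated set has size at least $(n-2)2^{n-2}$. Each demand point has its own gauge, not necessarily symmetric, whose unit ball has at most four sides. Thus $N\le4k$ and the size is $\Omega(N\log N)$.*

**Remark 3.1.** The proof realizes the edges of a hypercube as incidences between points and lines. The hypercube is a familiar source of $N\log N$ bounds; see for instance [20]. Here the realization must also respect the dominance relation.

**Proof.** Put $t_j=4^{-2^{n-j}}$ for $1\le j\le n$. Then

$$\sum_{i<j}t_i\le t_j/3,\qquad\prod_{l>i}t_l=4t_i.\tag{5}$$

For $S\subset\{1,\dots,n\}$ let $\sigma(S)=\sum_{j\in S}t_j$ and $\mu(S)=\prod_{j\in S}t_j$. By (5), both maps are injective. From now on $S$ denotes a set of odd cardinality and $T$ one of even cardinality. Consider the points $p_S=(\sigma(S),\mu(S))\in[0,1]^2$ and the lines $\ell_T:\ y=\mu(T)(x-\sigma(T))$.

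If $T=S\setminus\{j\}$, then $\sigma(T)<\sigma(S)$, $\mu(T)>\mu(S)$, and $\ell_T$ passes through $p_S$. We claim that for every other $T$ satisfying these two inequalities, $\ell_T$ passes strictly above $p_S$.

Let $i$ and $j$ be the least and greatest elements of $S\triangle T$. By (5), the first inequality gives $j\in S$ and $\sigma(S)-\sigma(T)\ge2t_j/3$, and the second gives $i\in S$. Since $T\ne S\setminus\{j\}$, we have $i<j$. Hence

$$\frac{\mu(T)\,t_j}{\mu(S)}\ge t_i^{-1}\prod_{l>i}t_l=4 .$$

The height of $\ell_T$ over $\sigma(S)$ is thus at least $8\mu(S)/3$, which proves the claim.

Choose $\rho>0$ small, then $\eta>0$ small compared with $\rho$, and then $\varepsilon>0$ small. Take the following demand points and gauges:

$$a_T=(\sigma(T),\varepsilon\mu(T)^2),\qquad\gamma_T(\xi,\zeta)=\max\{\xi+\eta\mu(T)\zeta,\ \ \xi+\eta\mu(T)\zeta+\mu(T)\xi-\zeta,\ \ -\xi-\rho\zeta,\ \ \rho\zeta\},$$

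$$a_S=p_S+(\rho,-1),\qquad\gamma_S(\xi,\zeta)=\max\{-\xi-\eta\mu(S)\zeta,\ \ \rho\zeta/2,\ \ 2\xi-2\rho\zeta,\ \ -2\xi-2\rho\zeta\}.$$

These maxima are positive off the origin, as one sees by treating $\zeta>0$ and $\zeta\le0$ separately. The last criterion is the $\ell_\infty$ distance to $(0,3)$. Let $\ell'_T$ be the line $\ell_T$ raised by $\varepsilon\mu(T)^2$.

Fix $S$. In a neighborhood of $p_S$ that does not depend on $\varepsilon$, the active linear forms are as follows.

- If $\sigma(T)>\sigma(S)$, the third form of $\gamma_T$ is active.
- If $\sigma(T)<\sigma(S)$, the first form of $\gamma_T$ is active on and above $\ell_T'$, and the second on and below it.
- The first form of $\gamma_S$ is active. For $S'\neq S$, one of the last two forms of $\gamma_{S'}$ is active.
- The last criterion has gradient $(0,-1)$.

Let $v=(\eta c,-1)$ with $0<c\le1$. The first forms of $\gamma_T$ and $\gamma_S$ take the values $\eta(c-\mu(T))$ and $\eta(\mu(S)-c)$ at $v$. All the other active forms are positive at $v$.

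Consider a point of the neighborhood that lies strictly below all the lines $\ell'_{S\setminus\{j\}}$, $j\in S$. By the claim, the first form of $\gamma_T$ can be active there only if $\mu(T)<\mu(S)$. So $v$ is free for $c$ slightly less than $\mu(S)$, and the point is in $U$.

At a point on or above one of these lines, the gradients include $(1,\eta\mu(T))$ with $\mu(T)>\mu(S)$, as well as $(-1,-\eta\mu(S))$ and $(0,-1)$. A positive combination of the three vanishes, so the point is in $K$.

Near $p_S$, the boundary of $K$ is therefore the lower envelope of the $|S|$ lines $\ell'_{S\setminus\{j\}}$. They are distinct tangents of the parabola $y=\mu(S)-(x-\sigma(S))^2/(4\varepsilon)$. Hence the envelope has $|S|-1$ corners, all within $O(\varepsilon)$ of $p_S$. Summing over $S$ gives $(n-2)2^{n-2}$ corners. Each is an endpoint of at least two segments in any representation of $\partial K$. □

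## 4. The construction of the nondominated set

The covering in Lemma 3.2 is defined in terms of $K$, so it does not yield an algorithm. We use three further lemmas. The first provides a fast dominance test.

**Lemma 4.1.** *After $O(N\alpha(N)\log^3N)$ preprocessing time, one can take any $x\in Q$ and, in $O(\log^2N)$ time, either report that $x\in K$ or return a free direction at $x$. The direction belongs to a fixed finite set, and $x$ is used only in sign tests of affine functions.*

For $z\in\partial K$, the components of $U$ in a small disc about $z$ are the *sectors* at $z$. If $K$ is not a point, its *boundary walk* goes once around $K$ with $U$ on the right, and visits each sector once. A one-dimensional part of $K$ is traversed twice. A sector is *wide* if its angle exceeds $\pi$.

**Lemma 4.2.** *Suppose that $K$ is not a point and that $z$ has a wide sector. Then $z$ is an endpoint of a wall, or a vertex of the outer face of $W_\Lambda\cup P_\Lambda$ for some basic arc $\Lambda$.*

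**Lemma 4.3.** *Let $\Gamma$ be a part of the boundary walk of positive length, going from $z$ to $z'$, with no wide sector between its ends. Then $z\neq z'$. Either $\Gamma=[z,z']$, or $\Gamma\cup[z,z']$ bounds a convex polygon that lies to the left of the directed line $zz'$ and whose interior is contained in $U$.*

We can now state the main result.

**Theorem 4.1.** *Let $F_1,\dots,F_k$ be piecewise linear, strictly quasiconvex, inf-compact functions on the plane, and let $Y$ be a convex polygonal region, given as in Section 2 with $N$ edges in total. The boundary of $\mathrm{WE}(Y)$ can be constructed deterministically in time $O(N\alpha(N)^2\log^5N)$, and hence in time $O(N\log^6N)$.*

**Remark 4.1.** The bound is optimal up to logarithmic factors, and it depends on $k$ only through $N$. Unlike the descriptions in [1,6,8], the construction enumerates neither subproblems nor elementary convex sets.

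**Proof.** By Lemma 2.2 it is enough to construct $\partial K$, because each of its edges can then be clipped to $Y$ in $O(\log N)$ time.

*Step 1: marks.* Use (A) to list the $O(N\alpha(N)\log N)$ candidate points of Lemma 4.2, and use Lemma 4.1 to keep those in $K$. For each remaining point $z$, query the two points $z\pm(\varepsilon,0)$. Whenever a free direction $v$ is returned, record the *mark* $(z,v)$. Remove repeated marks.

By Lemma 2.1(3), the open ray from $z$ in direction $v$ lies in $U$ and starts in the sector of the queried point. A wide sector contains one of the two horizontal directions, so every wide sector receives a mark.

If $K$ is a point, it is the unique minimizer of $F_1$. It is then an endpoint of a wall and the only point kept. Otherwise at least two points are kept, since every extreme point of $\operatorname{conv}K$ has a wide sector. We continue with this case.

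*Step 2: the cyclic order of the marks.* For each mark take the part of its ray between the *tip* $z+\varepsilon v$ and $\partial Q$. Together with $\partial Q$, these segments form a connected set $Z$ that misses $K$.

The union of $K$ and the short segments $[z,z+\varepsilon v)$ is connected and disjoint from $Z$. It lies in a single face $\Omega$ of $Z$, which is an open disc because $Z$ is connected. Each tip occurs once on the boundary of $\Omega$. The short segments cross the annulus $\Omega\setminus K$ and are pairwise disjoint in it. Hence the tips occur along the boundary of $\Omega$ in the same cyclic order as the marks along the boundary walk.

We compute $\Omega$ by (A) and read off this order. Steps 1 and 2 take $O(N\alpha(N)^2\log^3N)$ time.

*Step 3: a membership test.* Let $\Gamma$ be the unknown part of the walk between consecutive marks, located at $z$ and $z'$. If $z=z'$, then $\Gamma$ is a point by Lemma 4.3. Assume $z\neq z'$. We *accept* a point $q$ if:

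- $q\in Q$ and $q$ is strictly to the left of the directed line $zz'$;
- Lemma 4.1 returns a direction $v$ at $q$;
- the ray $q+\mathbb R_+v$ meets the open segment $(z,z')$.

The accepted points are exactly the interior points of $H=\operatorname{conv}\Gamma$. Indeed, if $\Gamma=[z,z']$, no point is accepted, because free rays miss $K$. Otherwise Lemma 4.3 describes $H$. An interior point of $H$ lies in $U$, and its free ray can leave $H$ only through $(z,z')$. Conversely, the ray of an accepted point is in $\operatorname{int}H$ just before it reaches $(z,z')$. It cannot have entered through $\Gamma$, so it started in $\operatorname{int}H$.

This test takes $O(\log^2N)$ time, and it uses $q$ only in sign tests of affine functions.

*Step 4: probes.* Suppose that $o+tu$ is accepted for all small $t>0$. The accepted positive parameters form an interval $(0,t^*)$. A *probe* computes $t^*$ by parametric search [18], as follows.

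Simulate the test for a parameter slightly smaller than the unknown $t^*$. Each sign test that depends on $t$ has one root $t_0$, and its outcome is determined by whether $t_0<t^*$. This inequality holds if $t_0\le0$. For $t_0>0$ we decide it by running the test at $o+t_0u$.

The simulation ends with numbers $0\le t_1<t^*\le t_2$ such that the test follows the same branches, and accepts, on all of $(t_1,t_2)$. Thus $t^*=t_2$. A probe costs $O(\log^4N)$.

A second probe, in direction $u+\varepsilon u'$ with $u'$ orthogonal to $u$, gives another point of $\partial H$. If $o\in\operatorname{int}H$, the two points span the line of an edge of $H$.

*Step 5: recovery of $\Gamma$.* Test the point just to the left of the midpoint of $[z,z']$. If it is rejected, then $\Gamma=[z,z']$. Otherwise a probe from the midpoint yields a point $o\in\operatorname{int}H$.

We maintain a convex polygon $H'\supset H$, initially $Q$. Choose an unconfirmed vertex $q$ of $H'$ and probe from $o$ towards $q$.

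- If the probe ends at $q$, then $q$ is a vertex of $H$, and we confirm it.
- If it ends earlier, we obtain the line of a new edge of $H$ that separates $q$ from $o$. We cut $H'$ with this line, walking from $q$ in both directions.

Each cut creates at most two vertices, so the updates take constant amortized time. When all vertices are confirmed, $H'=H$. The number of probes is proportional to the number of edges of $H$.

Over all pairs of consecutive marks, the number of tests and probes is proportional to the number of marks plus the number of edges of the boundary walk. By the proof of Theorem 3.1 this is $O(N\alpha(N)^2\log N)$, and the time bound follows. □

**Corollary 4.1.** *Suppose that the criteria are inf-compact maxima of affine functions, with $M$ affine functions in total, and that $Y$ has $n$ edges. Then $\mathrm{WE}(Y)$ can be constructed in time $O((M+n)\log^6(M+n))$.*

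**Proof.** The subdivision of each criterion is the projection of an upper envelope of planes. These envelopes have $O(M)$ edges in total and are computed in $O(M\log M)$ time [21]. □

**Example 4.1.** The corollary covers any mixture of the following criteria, with a different polyhedral gauge at each occurrence.

- Point-Objective criteria $\gamma(x-a)$.
- Center criteria $\max_jw_j\gamma_j(x-a_j)$ with positive weights.
- Inf-distances to a bounded convex demand polygon $D$. If $B$ is the unit ball and $h_B,h_D$ are the support functions, this criterion is the maximum of $0$ and of the functions $(\langle u,x\rangle-h_D(u))/h_B(u)$, where $u$ ranges over the edge normals of $B$ and $D$.

In each case $M$ is linear in the size of the data.

**Remark 4.2.** Suppose that no gradient vanishes. Suppose also that no nondegenerate segment of $Y$ lies in two pieces with oppositely directed gradients, or in a piece and an edge of $Y$ whose outer normal is opposite to the gradient. Then the set constructed is also the efficient (Pareto) set.

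To see this, let $x\in\mathrm{WE}(Y)$ and $z\in Y\setminus\{x\}$ satisfy $F_i(z)\le F_i(x)$ for all $i$. A point $w\in(z,x)$ close to $x$ is weakly efficient, and every piece or edge of $Y$ through $w$ contains $[w,x]$. The corresponding gradients and normals are nonnegative on $x-z$. By the proof of Lemma 2.2, a positive combination of some of them vanishes. Those vectors are orthogonal to $x-z$, so two of them are opposite, a contradiction.

## 5. Concluding remarks

For piecewise linear, strictly quasiconvex, inf-compact criteria on a convex polygonal region of the plane, the weakly efficient set can be constructed in time within a polylogarithmic factor of the input size. Its worst-case size is $N\log N$ up to a factor $O(\alpha(N)^2)$.

Some questions remain. We have not optimized the power of the logarithm in the running time. The lower bound uses asymmetric gauges, and we do not know whether norms attain it. The efficient set is obtained only under the condition of Remark 4.2. Finally, $k$ Weber criteria built from $L$ fundamental rays have $N=O(kL^2)$ when $Y$ has bounded size. For them the algorithm is near-linear in $k$, but not in $L$.

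## Appendix A

**Proof of Lemma 2.1.** We first show that if a piece $\Phi$ of $F_i$ has gradient $g$, then

$$x\in\Phi,\quad F_i(z)<F_i(x)\quad\Longrightarrow\quad\langle g,x-z\rangle>0.\tag{6}$$

For $z'$ near $z$ and $x'\in\operatorname{int}\Phi$ near $x$ we have $F_i(z')<F_i(x')$. Strict quasiconvexity gives $\langle g,x'-z'\rangle>0$. Thus $g\neq0$, and $\langle g,x-z'\rangle\ge0$ for all $z'$ near $z$. This proves (6).

1. If $z$ improves all criteria at $x$, then $x-z\in J(x)$ by (6). If $v\in J(x)$, then $x-\varepsilon v$ improves all of them for small $\varepsilon>0$.

2. For $x'$ near $x$ we have $G(x')\subset G(x)$. For $t\ge0$, quasiconvexity gives $F_i(x+tv)\ge F_i(x)>F_i(x-\varepsilon v)$, and (6) applies at $x+tv$.

3. The set is a sum of convex sets, and it lies in $U$ by parts 1 and 2. For $x\in C$ near $z$, the vector $z+tv-x$ belongs to the open cone $J(C)$.

4. By parts 1 and 2, $K$ is a closed union of cells. The origin dominates every point outside the polygons $\{F_i\le F_i(0)\}$. These polygons can be computed piece by piece, and we take $Q$ to contain them in its interior. Dominance is a local property by the proof of part 1, so $K=\mathrm{WE}(Q)$. The weakly efficient set of continuous quasiconvex criteria on a compact convex set is nonempty and connected [13]. Finally, free rays join all points of $U$ to the exterior of $Q$. □

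**Proof of Lemma 2.2.** A point $y\in Y$ that is dominated in $Y$ is dominated by an interior point of $Y$. By (6) and the proof of Lemma 2.1(1), $y\notin\mathrm{WE}(Y)$ if and only if some direction is positive on $G(y)$ and on the outer normals of the edges of $Y$ through $y$.

In particular, $K\cap Y\subset\mathrm{WE}(Y)$, and the two sets agree in $\operatorname{int}Y$. This gives the formula. Compactness follows as in Lemma 2.1, with a point of $Y$ in place of the origin. Every point outside $\mathrm{WE}(Y)$ is the origin of a ray that misses this set: move away from a dominating point, or away from $Y$. So the complement is connected.

Each wall meets $\partial Y$ in at most two points or in one segment, and these are found by binary search. Together with the vertices of $Y$, they cut $\partial Y$ into $O(N)$ points and open intervals. Walk along $\partial Y$, keeping the current gradients and normals in a balanced tree ordered by angle. This requires $O(N)$ updates. The current point is dominated exactly when no vector is zero and some angular gap exceeds $\pi$. This condition is maintained in $O(\log N)$ time per update. □

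**Proof of Lemma 3.1.** Identify nonzero vectors with their directions, and let $v^\perp$ be $v$ turned counterclockwise by $\pi/2$. A vector $g\ne0$ is positive on the open half-circle that runs counterclockwise from $-g^\perp$ to $g^\perp$. Thus $J=J(C)$ is an open arc, running counterclockwise from some $v_0$ to some $v_1$. Among the pieces containing $C$, one has gradient direction $v_0^\perp$ and one has gradient direction $-v_1^\perp$.

For a wall $e\supset s$, let $g_e$ be its gradient on the side of $C$ and $g_e'$ the other one. Say that $e$ *cuts* $v\in J$ if $\langle g'_e,v\rangle\le0$. Since $s\subset K$, every $v\in J$ is cut by some wall.

Assume that no wall containing $s$ is null. A wall that cuts some direction then has independent gradients. Call it positive or negative according to the sign of $\det(g_e,g'_e)$. A positive wall cuts an initial part of $J$, and $v^\perp\in A(e)$ for each $v$ that it cuts. A negative wall cuts a final part of $J$, which begins at $(g'_e)^\perp$ unless it is all of $J$.

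If one wall cuts all of $J$, we may assume by reflection that it is positive, and we put $\omega=v_1$. Otherwise both signs occur, and we let $\omega\in J$ be the first direction cut by a negative wall.

In both cases some piece $\Psi\supset s$ has gradient direction $-\omega^\perp$. Also, the directions of $J$ before $\omega$ are all cut by positive walls, and hence by a single positive wall $e$. So $A(e)$ contains the elementary arc that ends at $\omega^\perp$.

Let $\Lambda$ be the basic arc in the decomposition of $A(e)$ that contains this elementary arc. Then $e\in W_\Lambda$ and $\Psi\in P_\Lambda$. A direction $v\in J$ just before $\omega$ has $v^\perp\in\Lambda$, so $m_\Lambda(v)\le0$. □

**Proof of Lemma 3.2.** Let $\mathcal E$ be the set of open edges of the outer face of $W_\Lambda$. Let $\mathcal F$ be the set of vertices and open edges of the outer face of $P_\Lambda$. The members of each family are pairwise disjoint. By (A), $r=|\mathcal E|+|\mathcal F|=O(n_\Lambda\alpha(n_\Lambda))$.

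Fix a point $o$ outside $Q$. From a point of an assigned 1-cell we can step into its 2-cell $C$, follow a free ray with $m_\Lambda(v)\le0$ out of $Q$, and continue to $o$. By (3), this path misses $K$ and the walls of $W_\Lambda$, except at its starting point. In particular, each assigned 1-cell lies in a member of $\mathcal E$.

Orient each $a\in\mathcal E$, and consider the components of $K\cap\operatorname{cl}a$ that contain an assigned 1-cell. These are the covering segments. Set aside the last one on each $a$, and call the others $I_1,\dots,I_p$, with $I_j\subset\operatorname{cl}a_j$. We must show that $p=O(r)$.

*Labels.* Choose a point $x_j$ of an assigned 1-cell in $I_j$, and let $\tau_j$ be the path from $x_j$ to $o$ just described. Let $w_j$ be the forward endpoint of $I_j$. Since $I_j$ is not the last component, the points of $a_j$ just beyond $w_j$ lie in $U$. Go a short way along $a_j$, follow a free ray out of $Q$, and continue to $o$. By (3) and (4), this path $\tau'_j$ misses $K$ and the pieces of $P_\Lambda$, except at $w_j$.

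Let $y_j$ be the last point of $[x_j,w_j]$ that lies in a piece of $P_\Lambda$. The path $[y_j,w_j]\cup\tau'_j$ shows that $y_j$ belongs to some $f_j\in\mathcal F$.

The pairs $(a_j,f_j)$ are distinct. If two of them were equal, with indices $i$ and $j$, then $[y_i,y_j]\subset a_j\cap f_j\subset K$ by (4), and so $I_i=I_j$.

*Chords.* The set $K$ is a connected compact polyhedron with connected complement. A thin regular neighborhood $D$ of it is therefore a closed disc. Choose $D$ so that the polygonal paths $\tau_j$ and $\tau'_j$ meet it only in short, pairwise disjoint initial segments. Let these end at $\hat x_j$ and $\hat w_j$ on $\partial D$. The arcs $\hat x_jx_jw_j\hat w_j$ are pairwise disjoint chords of $D$. Give $\hat x_j$ the label $a_j$, and $\hat w_j$ the label $f_j$.

No two labels of the points $\hat x_j$ alternate around $\partial D$. Suppose, on the contrary, that $\hat x_1,\hat x_2,\hat x_3,\hat x_4$ occur in this cyclic order and that $a_1=a_3\neq a_2=a_4$. Consider the closed curves

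$$\tau_1\cup\tau_3\cup[x_1,x_3]\qquad\text{and}\qquad\tau_2\cup\tau_4\cup[x_2,x_4].$$

The two segments are disjoint, and neither meets the paths of the other curve. So the curves meet only where the paths meet outside $D$. There the paths join alternating pairs of points of $\partial D$, and after a small perturbation they cross an odd number of times. Two closed plane curves in general position cross an even number of times, a contradiction.

The same argument, with the paths $[y_j,w_j]\cup\tau'_j$, shows that no two labels of the points $\hat w_j$ alternate.

*Counting.* A cyclic sequence on at most $r$ symbols with no alternation has at most $2r$ maximal constant runs [16]. We can therefore cut $\partial D$ into $O(r)$ arcs so that, on each arc, all points $\hat x_j$ have one label and all points $\hat w_j$ have one label. The ordered pair of arcs containing $\hat x_j$ and $\hat w_j$ determines $(a_j,f_j)$, and hence $j$.

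Contract each arc to a vertex. The chords form a planar multigraph on $O(r)$ vertices, with at most one loop at each vertex and at most two edges between any two vertices. Euler's formula gives $p=O(r)$. □

**Proof of Lemma 4.1.** The directions orthogonal to the nonzero gradients cut the circle into $O(N)$ open arcs. Choose one direction in each. Every nonempty $J(x)$ contains one of them. We treat the four quadrants separately, so let $v_1,\dots,v_m$ be the chosen directions in one quadrant, in angular order.

A piece with gradient $g$ *blocks* the index $j$ if $\langle g,v_j\rangle\le0$. The set of indices that it blocks is empty, an initial interval $[1,p]$, or a final interval $[p,m]$. The interval $[1,m]$ counts as both.

Consider the tree of a binary search on $[1,m]$. At a node with interval $[a,b]$ and middle index $c$, store two families:

- $R$, the pieces whose blocked set is $[1,p]$ with $c\le p\le b$;
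- $B$, the pieces whose blocked set is $[p,m]$ with $a\le p\le c$.

Compute the outer face of each family and prepare it for point location. Each piece is stored $O(\log N)$ times, so (A) and (B) give the preprocessing bound.

A free ray in direction $v_j$ misses all pieces that block $j$. Hence, if $x$ is not in the outer face of $R$, no $v_j$ with $j\le c$ is free at $x$. If $x$ is not in the outer face of $B$, no $v_j$ with $j\ge c$ is free at $x$.

The search maintains two properties at the current node. First, all indices of free directions lie in $[a,b]$. Second, $x$ lies in no piece whose blocked set is $[1,p]$ with $p>b$, or $[p,m]$ with $p<a$. There are four cases.

- If $x$ lies in both outer faces, no piece through $x$ blocks $c$. Return $v_c$.
- If $x$ lies in neither, none of the $v_j$ is free.
- If $x$ lies only in the outer face of $B$, continue with $[c+1,b]$.
- If $x$ lies only in the outer face of $R$, continue with $[a,c-1]$.

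Both properties are preserved, and an empty interval means that none of the $v_j$ is free. A query makes $O(\log N)$ point locations. □

**Proof of Lemma 4.2.** Let $s$ be a 1-cell that ends at $z$ and bounds the wide sector, and let $C$ be the adjacent 2-cell in that sector. The prolongation of $s$ beyond $z$ enters the sector. Assume that $z$ is not an endpoint of any wall. Then no wall containing $s$ is null, and Lemma 3.1 provides $\Lambda$, $e$ and $\Psi$.

By (4), $e$ leaves $\Psi$ at $z$. So $z$ is a proper crossing of $e$ with an edge of $\Psi$. It remains to show that $z$ is on the boundary of the outer face of $W_\Lambda\cup P_\Lambda$.

Take a small half-circle about $z$ that runs through the sector from $s$ to its prolongation, and omit its endpoint on $s$. Along it the cones $J(x)$ are nonempty and connected, and a direction that is free at a point is free nearby. Their union is therefore connected.

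This union contains a direction with $m_\Lambda\le0$, by Lemma 3.1. It also contains one with $m_\Lambda>0$, by (3) applied at the last point. So it contains a direction $v$ with $m_\Lambda(v)=0$. By (3), the corresponding free ray misses both $W_\Lambda$ and $P_\Lambda$. Its origin lies in their outer face and can be taken arbitrarily close to $z$. □

**Proof of Lemma 4.3.** First, $\Gamma$ is a simple arc. If it visited a point $p$ twice, the intermediate walk would go around a part $K'$ of $K$ that is attached to the rest, if any, only at $p$. A point of $K'$ farthest from $p$ would have a wide sector on that walk. In particular, $z\neq z'$.

Apply Lemma 2.1(3) at $z$ to the 2-cell on the right of the first 1-cell of $\Gamma$. The resulting open convex subset of $U$ has this 1-cell on its boundary. We obtain an open ray from $z$, contained in $U$, that makes an angle less than $\pi$ with $\Gamma$. Near $z$, the interior of this angle lies in $U$. Do the same at $z'$.

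Join the two rays to $\Gamma$, truncating them at their crossing point $q$ if they cross. The result is a simple polygonal curve. Let $\Sigma$ be the closed region on its right. All angles of $\Sigma$ are at most $\pi$, except possibly the angle at $q$.

If $q$ exists, then $\Sigma$ is the bounded side of the curve, because a bounded polygon has at least three angles less than $\pi$. The angle at $q$ is then also less than $\pi$. Otherwise a ray, continued beyond $q$, would enter $\Sigma$ and could leave it only through $\Gamma\subset K$. Thus in all cases $\Sigma$ is closed, connected and locally convex, and so it is convex.

The set $K\cap\operatorname{int}\Sigma$ is open in $K$. It is also closed in $K$, since $K$ misses the open rays and the points of $\operatorname{int}\Sigma$ near $\Gamma$ belong to $U$. It does not contain $z$, so it is empty by connectedness.

Hence $\Gamma$ is a clockwise boundary arc of a convex set whose interior lies in $U$, and the conclusion follows. □
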